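# Limits of polynomial acceleration for Gibbs sampling with non-symmetric matrix splittings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fox and Parker showed that polynomial acceleration passes from a linear solver to the Gibbs sampler of a normal distribution when the matrix splitting is symmetric. We determine what survives for the ordinary forward sweep, whose splitting is not symmetric. Fix the number of blocks $m\ge3$, and let the precision matrix have condition number $O(\kappa)$ after block-diagonal scaling. In the worst case, the best polynomial acceleration needs order $\kappa^{m/(m+2)}\log(1/\varepsilon)$ sweeps to reach a small error $\varepsilon$, for solving and sampling alike. We also find the exponent for every fixed relaxation parameter. The optimal order is attained by combining the iterates of ordinary sweeps driven by noise that is correlated in time. This acceleration is incompatible with preserving the target: a polynomial sampler that preserves every target in the class, with noise built from the precision matrix and its diagonal blocks, needs order $\kappa$ sweeps. For the second-order iteration of Fox and Parker, required to preserve the target at each step, we prove a further lower bound that allows arbitrary independent noise and applies to a single given matrix.

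## 1. Introduction

The Gibbs sampler became a standard tool for Markov random fields following Geman and Geman (1984). For a normal target it is a noisy version of the Gauss–Seidel iteration (Adler, 1981; Goodman and Sokal, 1989; Barone and Frigessi, 1990). Fox and Parker (2014, 2017) turned this observation into a design principle: take a polynomially accelerated solver and add noise that preserves the target, so that the sampler inherits the error polynomial of the solver. Chebyshev polynomials then reduce the number of sweeps to roughly its square root.

Their acceleration theorem assumes a symmetric splitting, such as a forward sweep followed by a backward sweep. It therefore excludes the most common Gibbs sampler, which visits the blocks in the same order every time. It is natural to ask whether the assumption is only technical, since their theory of unaccelerated samplers does not need it.

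We show that the assumption is essential, and find what can be achieved without it. The results are:

1. a lower bound for the target-preserving second-order iteration in terms of the skew part of the splitting, valid for arbitrary independent noise (Theorem 3);
2. a proof that exact polynomial samplers, as defined in Sections 2.2 and 4.2, speed up forward sweeps over $m\ge3$ blocks by at most a constant factor, and not at all if their noise is block diagonal (Theorem 4);
3. an approximate sampler for every convergent generalized Gibbs sampler and every error polynomial with no zero on the unit circle (Theorem 5);
4. matching worst-case upper and lower bounds for polynomial acceleration of forward sweeps, with exponent $m/(m+2)$ in place of $1/2$ (Theorem 6).

### 1.1. Context and overview of results

Table 1 summarizes the results for the ordinary Gibbs sweep.

**Table 1.** Order of the worst-case number of sweeps needed for a fixed small error. The number of blocks $m\ge3$ is fixed and the scaled condition number is $O(\kappa)$.

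| Method | Sweeps | Source |
|---|---|---|
| Forward, unaccelerated | $\kappa$ | classical |
| Forward, best exact polynomial sampler | $\kappa$ | Theorem 4 |
| Forward, best polynomial sampler or solver | $\kappa^{m/(m+2)}$ | Theorem 6 |
| Forward and backward, Chebyshev | at most $\kappa^{1/2}$ | Fox and Parker (2017) |

Two features of the forward sweep explain the table. Its eigenvalues can approach $1$ within a sector of opening $\pi(1-2/m)$, and the opening determines the exponent. They can also fill an open subset of the plane. A covariance identity on an open set continues analytically to a disc tangent to the unit circle at $1$, and on such a disc polynomials cannot accelerate.

The reduction of polynomial acceleration to potential theory is classical, as is the use of Faber polynomials (Eiermann, Niethammer and Varga, 1985; Nevanlinna, 1993). Delyon and Delyon (1999) confined the numerical range of a product of projections to a sector. Swartworth et al. (2023) determined the union of these numerical ranges and used it to analyse unaccelerated cyclic projections. Numerical ranges were used to bound accelerated non-symmetric iterations by Bollapragada, Scieur and d'Aspremont (2018), and for coordinate descent by Bertrand and Massias (2021). These are the closest antecedents of the solver part of Theorem 6. We know of no earlier determination of the exponent.

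For samplers, the survey of Vono, Dobigeon and Chainais (2022) presents polynomial acceleration under the symmetry assumption. Lower bounds for general matrix-vector algorithms grow like $\kappa^{1/2}$ up to logarithms (Chewi et al., 2024; Zhou and Suzuki, 2026). Ours are larger and concern a narrower class of methods.

Our hard examples are built from exchangeable matrices, which are known to be difficult for cyclic updates (Sun and Ye, 2021). They were recently used to show that one accelerated Gibbs sampler can fail to accelerate under a deterministic scan (*Accelerated Gibbs*, arXiv:2612.45195). The continuation argument is the "lurking isometry" of interpolation theory (Agler and McCarthy, 2002). Correlated noise and post-processing, which we use in Theorem 5, have been used for another purpose in Langevin integrators (Leimkuhler and Matthews, 2013; Vilmart, 2015).

### 1.2. Structure of the paper

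Section 2 defines the samplers and Section 3 describes the spectrum of a forward sweep. Section 4 gives the lower bounds for exact samplers. Section 5 constructs the accelerated sampler and shows that its order is optimal. Examples follow in Section 6. The longer proofs are in the Appendix.

## 2. Sampling from normal distributions by forward sweeps

### 2.1. Matrix formulation

The target is $\mathrm N(\mu,A^{-1})$, where $A$ is symmetric positive definite (SPD) and $A\mu=\nu$. For a splitting $A=M-N$ with $M$ invertible, put
$$G=M^{-1}N,\qquad V=M^T+N .$$
A *sweep* maps a state $y$ and a right-hand side $\mathbf c$ to $M^{-1}(Ny+\mathbf c)$. The generalized Gibbs sampler uses independent $\mathbf c\sim\mathrm N(\nu,V)$, which requires $V\succeq0$. Substituting $G=I-M^{-1}A$ gives
$$A^{-1}-GA^{-1}G^T=M^{-1}VM^{-T},\qquad (I-G)A^{-1}(I-G)^T=M^{-1}AM^{-T}. \tag{1}$$

Partition the coordinates into $m$ blocks and write $A=L+D+L^T$, with $D$ block diagonal and $L$ strictly block lower triangular. Write $D=D_1+\dots+D_m$, where $D_l$ retains only the $l$th diagonal block. The *forward sweep* with relaxation parameter $0<\omega<2$ has
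$$M=\frac1\omega D+L,\qquad V=\gamma D,\qquad \gamma=\frac{2-\omega}{\omega}.$$
The ordinary Gibbs sampler is the case $\omega=1$.

By Cauchy–Schwarz, $A\preceq mD$. Let $\mathcal C_\kappa$ be the class of SPD matrices, of any size, with $m$ blocks and $D\preceq\kappa A$. For forward sweeps we fix $m\ge3$ and $\omega$. The letters $c$ and $C$ denote positive constants that depend only on $m$ and $\omega$ and may change from line to line.

We write $\|x\|_A=\|A^{1/2}x\|_2$ and use the same symbol for the induced matrix norm. The *covariance error* of a sample with covariance $\Sigma$ is $\|A^{1/2}\Sigma A^{1/2}-I\|_2$.

### 2.2. Polynomial samplers

A *polynomial sampler of degree $k$* returns
$$y=p(G)y^{(0)}+q(G)M^{-1}\nu+\sum_{j\in J}q_j(G)M^{-1}\mathbf c_j . \tag{2}$$
Here $J$ is finite and all polynomials are real and non-random, with
$$\deg p\le k,\qquad p(1)=1,\qquad q(z)=\frac{1-p(z)}{1-z},\qquad \deg q_j<k .$$
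The noise vectors $\mathbf c_j$ have mean zero and are independent of each other and of $y^{(0)}$. Their covariances are
$$V_j\in\{D_1,\dots,D_m,\ A,\ mD-A\}. \tag{3}$$

Horner's rule evaluates (2) in $k$ sweeps. Conversely, consider any scheme that makes $k$ sweeps, combines earlier states with scalar coefficients, and uses scalar combinations of $\nu$ and the $\mathbf c_j$ as right-hand sides. If it fixes $\mu$ in the absence of noise, it has the form (2). Thus the memory is unlimited, and the noise may be rescaled block by block and correlated between sweeps.

Nonnegative combinations of (3) include every $aD+bA$ that is positive semidefinite for all $m$-block SPD matrices. These play the role of the covariances $aM+bN$ used for symmetric splittings.

From a fixed starting state,
$$\mathrm E(y)-\mu=p(G)(y^{(0)}-\mu),\qquad \operatorname{Var}(y)=\Sigma:=\sum_{j\in J}q_j(G)M^{-1}V_jM^{-T}q_j(G)^T. \tag{4}$$
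For $k$ unaccelerated sweeps, (1) gives $\Sigma=A^{-1}-G^kA^{-1}(G^k)^T$.

## 3. The spectrum of a forward sweep

Define an angle and an exponent by
$$\theta=\arctan\frac{\cot(\pi/m)}{\gamma}\in\Big(0,\frac\pi2\Big),\qquad \eta=\frac{\pi}{2(\pi-\theta)}\in\Big(\frac12,1\Big). \tag{5}$$
For $\omega=1$ these are $\theta=\pi/2-\pi/m$ and $\eta=m/(m+2)$.

### 3.1. An enclosing region

Let $E_\kappa$ be the image under $z=(w-1)/(w+1)$ of the set
$$\mathcal W_\kappa=\Big\{w:\ \frac\gamma m\le \operatorname{Re}w\le\gamma\kappa,\quad |\operatorname{Im}w|\le\tan\theta\,\operatorname{Re}w+2\sqrt{m\operatorname{Re}w/\gamma}\Big\}.$$
On this set $|w+1|\le C\operatorname{Re}w$. Since $1-|z|^2=4\operatorname{Re}w/|w+1|^2$ and $|1-z|=2/|w+1|$, we have
$$1-|z|\ge c/\kappa\quad\text{and}\quad |1-z|\le C(1-|z|)\qquad(z\in E_\kappa). \tag{6}$$

**Lemma 1.** *If $A\in\mathcal C_\kappa$, the eigenvalues of $G$ lie in $E_\kappa$, and every polynomial $f$ satisfies $\|f(G)\|_A\le(1+\sqrt2)\max_{E_\kappa}|f|$.*

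**Proof.** Put
$$W=A^{-1/2}(2M-A)A^{-1/2}=A^{-1/2}(\gamma D+L-L^T)A^{-1/2}.$$
Then $A^{1/2}GA^{-1/2}=(W-I)(W+I)^{-1}$. Crouzeix and Palencia (2017) proved that $\|g(W)\|_2\le(1+\sqrt2)\max|g|$, where the maximum is over the numerical range of $W$ and $g$ is holomorphic near that set. It therefore suffices to show that the numerical range lies in $\mathcal W_\kappa$.

Let $x$ be a complex vector with $x^*Ax=1$. Let $u_l$ be $A^{1/2}$ times the part of $x$ in block $l$, and put $d=\sum_l\|u_l\|^2=x^*Dx$. Then $1/m\le d\le\kappa$, $\|\sum_lu_l\|=1$, and
$$x^*(\gamma D+L-L^T)x=\gamma d+\sum_{l,j}R_{lj}\,u_l^*u_j,\qquad R_{lj}=\operatorname{sgn}(l-j).$$
The last sum is purely imaginary.

Let $\phi_l=\zeta^l$, where $\zeta^m=1$ and $\zeta\ne1$. Since $(R\phi)_{l+1}-(R\phi)_l=\phi_l+\phi_{l+1}$, the vector $R\phi$ equals $\frac{\zeta+1}{\zeta-1}\phi$ plus a constant vector. The compression of $R$ to vectors with zero sum therefore has norm $\cot(\pi/m)$. This is the Fourier calculation behind the isoperimetric inequality for polygons (Schoenberg, 1950).

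Split $(u_l)$ into a part with zero sum and a constant part. Their norms are at most $\sqrt d$ and exactly $m^{-1/2}$. Since $\|R\|_2\le m$ and the entries of $R$ sum to zero, the imaginary term has modulus at most $d\cot(\pi/m)+2\sqrt{md}$. $\square$

### 3.2. Circulant precision matrices

It is convenient to allow complex Hermitian $A$, with transposes read as adjoints. Replacing each entry by the corresponding real $2\times2$ matrix gives a real SPD matrix with the same number of blocks. This replacement preserves eigenvalue bounds and all matrix identities with real coefficients.

Let the row vector $\ell$ satisfy $\ell G=z\ell$ and $\ell A^{-1}\ell^*=1$. Put $r=\ell M^{-1}$ and $u=1-(1+\gamma/m)(1-z)$. By (1),
$$rDr^*=\frac{1-|z|^2}{\gamma},\qquad rAr^*=|1-z|^2,\qquad r(mD-A)r^*=\frac{m^2(1-|u|^2)}{\gamma(m+\gamma)}. \tag{7}$$
In particular $|u|\le1$. For circulant matrices the contribution of each block is also explicit.

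**Lemma 2.** *Let $A$ be an $m\times m$ Hermitian positive definite circulant with blocks of size one. Write $A_{l,l+j}=a_j$, with indices modulo $m$, and suppose $a_0=1$. Let $\zeta$ be a root of*
$$\chi(\zeta)=\zeta^m-1+\omega\sum_{j=0}^{m-1}a_j\zeta^j .$$
*Then $|\zeta|<1$, and $z=\zeta^m$ is an eigenvalue of $G$ with a normalized left eigenvector for which*
$$rD_lr^*=\gamma^{-1}|\zeta|^{2(m-l)}(1-|\zeta|^2). \tag{8}$$

**Proof.** For $r_l=\zeta^{m-l}$, entry $l$ of $r(zM-N)$ is $r_l\chi(\zeta)/\omega=0$. Hence $rM$ is a left eigenvector. Rescale it so that (7) holds. The first identity in (7) gives $|\zeta|<1$ and fixes the scale, which yields (8). $\square$

For these eigenvectors, the fraction of the target variance produced by the sampler (2) is
$$\ell\Sigma\ell^*=\Phi(\zeta):=\sum_{j\in J}|q_j(\zeta^m)|^2\,w_j(\zeta). \tag{9}$$
The weight $w_j=rV_jr^*$ is given by (7) or (8). It is a polynomial in $\zeta$ and $\bar\zeta$ and does not otherwise depend on $A$.

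Our main example is the exchangeable matrix $A_t=tI+(1-t)\mathbf 1\mathbf 1^T$. It belongs to $\mathcal C_\kappa$ for $1/\kappa\le t\le1$, and
$$\chi(\zeta)=(\zeta^m-1)\Big(1+\frac{\omega(1-t)}{\zeta-1}\Big)+\omega t .$$
At $t=0$ and $\zeta=e^{2\pi i/m}$ the second factor equals $\frac\omega2(\gamma-i\cot(\pi/m))\ne0$. This root is therefore simple and continues to a root $\zeta(t)$ that is holomorphic near $t=0$. The corresponding eigenvalue is
$$z(t)=\zeta(t)^m=1-\frac{2t}{\gamma-i\cot(\pi/m)}+O(t^2). \tag{10}$$
Thus $\arg(1-z(t))\to\theta$ as $t\downarrow0$, and the angle in Lemma 1 is attained.

## 4. Inequivalence of accelerated solvers and exact samplers

### 4.1. The second-order iteration with general noise

In this subsection the splitting is arbitrary. Fox and Parker use the iteration
$$y^{(j+1)}=(1-\alpha_j)y^{(j-1)}+\alpha_jy^{(j)}+\alpha_j\tau_jM^{-1}(\mathbf c^{(j)}-Ay^{(j)}),\qquad\alpha_0=1. \tag{11}$$
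When the noise has mean $\nu$, the error in the mean after $j$ steps is $P_j(M^{-1}A)$ times the initial error, where $P_0=1$ and
$$P_{j+1}(\lambda)=\alpha_j(1-\tau_j\lambda)P_j(\lambda)+(1-\alpha_j)P_{j-1}(\lambda).$$
They choose independent noise so that every iterate has the target covariance whenever $y^{(0)}$ does. This requirement alone limits the speed of convergence. We measure the asymmetry of the splitting by
$$s=\tfrac12\big\|A^{1/2}(M^{-1}-M^{-T})A^{1/2}\big\|_2 .$$

**Theorem 3.** *Let $A=M-N$ be a splitting of an SPD matrix with $V\succeq0$ and $s>0$. In (11), let the parameters be any real numbers, and let $y^{(0)},\mathbf c^{(0)},\mathbf c^{(1)},\dots$ be independent with finite covariances. Suppose that $\operatorname{Var}(y^{(j)})=A^{-1}$ for $0\le j\le k$. Then every eigenvalue $\lambda$ of $M^{-1}A$ with $|\lambda|^2\le\frac14s^2\operatorname{Re}\lambda$ satisfies*
$$|P_k(\lambda)-1|\le\tfrac13\big(e^{3k|\lambda|/s}-1\big).$$
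*In particular, $|P_k(\lambda)|>1/2$ if $k\le0.3\,s/|\lambda|$.*

**Proof.** Appendix A.1. $\square$

The unaccelerated sampler halves a slow real mode in about $0.7/\lambda$ sweeps. For modes with $\lambda\le s^2/4$, the speed-up is therefore at most of order $1/s$. No restriction has been placed on the cost of generating the noise.

### 4.2. General recurrences

We return to forward sweeps. Call a polynomial sampler *exact on $\mathcal C_\kappa$* if the family $(q_j,V_j)_{j\in J}$ extends to a finite or countable family, indexed by $J_*\supseteq J$, such that
$$A^{-1}=p_*(G)A^{-1}p_*(G)^T+\sum_{j\in J_*}q_j(G)M^{-1}V_jM^{-T}q_j(G)^T\quad\text{for all }A\in\mathcal C_\kappa. \tag{12}$$
Here $p_*$ is a real polynomial, possibly zero, and the additional $q_j$ may have any degree. The polynomials and the choices from (3) may depend on $\kappa$, but not on $A$.

This definition covers the two usual ways of obtaining a correct sampler.

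- A sampler that preserves every target in the class satisfies (12) with $J_*=J$ and $p_*=p$.
- Consider a recurrence of any order with constant coefficients, driven by iid noise from a deterministic initial state. Its covariance after finitely many steps is a partial sum of the series for its limiting covariance. If the limit is $A^{-1}$ throughout the class, then (12) holds with $p_*=0$.

**Theorem 4.** *Let $m\ge3$, and let a polynomial sampler of degree $k\ge1$ be exact on $\mathcal C_\kappa$ for some $\kappa>1$. Then the following hold for every SPD matrix $A$ with $m$ blocks.*

*(a) If all the $V_j$ in (12) are among $D_1,\dots,D_m$, then*
$$\Sigma\preceq A^{-1}-G^kA^{-1}(G^k)^T .$$

*(b) In general, if $\ell G=z\ell$ and $|z|\ge1/2$, then*
$$\ell\Sigma\ell^*\le Ck(1-|z|)\,\ell A^{-1}\ell^* .$$

**Proof.** Appendix A.2. $\square$

In case (a), the unaccelerated sampler is at least as close to the target variance in every direction and for every target. In case (b), if the spectral radius $\varrho(G)$ is at least $1/2$, the covariance error stays above $1/2$ for $k\le c/(1-\varrho(G))$. By (10), this is of order $\kappa$ for the matrix $A_{1/\kappa}$.

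## 5. Optimal acceleration of forward sweeps

### 5.1. Acceleration by correlated noise

Acceleration becomes possible if the target is approached without being preserved. An accelerated solver returns a linear combination $\sum_jp_jx^{(j)}$ of its iterates. Algorithm 1 does the same, and correlates the noise so that this combination makes it white again.

> **Algorithm 1: Polynomial acceleration with correlated noise**
>
> **input:** splitting $M,N$; vector $\nu$; initial state $y^{(0)}$; real polynomial $p(z)=\sum_{j=0}^kp_jz^j$ with $p(1)=1$ and no zero on $|z|=1$
>
> **output:** $y$, approximately distributed as $\mathrm N(\mu,A^{-1})$
>
> 1. Draw jointly normal $\xi_0,\dots,\xi_{k-1}$ with mean $\nu$ and
> $$\operatorname{Cov}(\xi_j,\xi_l)=\Big(\frac1{2\pi}\int_0^{2\pi}\frac{\cos((j-l)\phi)}{|p(e^{i\phi})|^2}\,d\phi\Big)V .$$
> 2. Set $x^{(0)}=y^{(0)}$ and $x^{(j+1)}=M^{-1}(Nx^{(j)}+\xi_j)$ for $0\le j<k$.
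> 3. Return $y=\sum_{j=0}^kp_jx^{(j)}$.

The choice $p(z)=z^k$ gives the usual sampler. For forward sweeps, factoring the $k\times k$ Toeplitz matrix in step 1 shows that Algorithm 1 is a polynomial sampler whose noise covariances are among $D_1,\dots,D_m$.

**Theorem 5.** *Let $A=M-N$ be any splitting of an SPD matrix with $V\succeq0$ and $\varrho(G)<1$. Put*
$$\epsilon=\frac{\|p(G)\|_A}{\min_{|z|=1}|p(z)|}.$$
*From a fixed initial state, the output of Algorithm 1 is normal, satisfies $\mathrm E(y)-\mu=p(G)(y^{(0)}-\mu)$, and has covariance error at most $2\epsilon+\epsilon^2$.*

**Proof.** Extend $(\xi_j)$ to a stationary normal sequence indexed by $\mathbb Z$, with the same covariance formula. Define
$$x_*^{(j)}=\sum_{l\ge0}G^lM^{-1}\xi_{j-1-l},\qquad y_*=\sum_jp_jx_*^{(j)} .$$
Both have mean $\mu$. The sequence $x_*^{(j)}$ obeys the recurrence in step 2, so
$$y-y_*=p(G)\big(y^{(0)}-x_*^{(0)}\big).$$
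This gives the formula for the mean.

Let $Z(\phi)=(e^{i\phi}I-G)^{-1}M^{-1}$. Parseval's identity and (1) give $\frac1{2\pi}\int ZVZ^*\,d\phi=A^{-1}$. The sequence $x_*^{(j)}$ has spectral density $ZVZ^*/|p|^2$, and forming $y_*$ multiplies this density by $|p|^2$. Hence
$$\operatorname{Var}(y_*)=A^{-1},\qquad \operatorname{Var}(x_*^{(0)})\preceq A^{-1}\big/\min_{|z|=1}|p(z)|^2 .$$
For a real unit vector $v$, the variable $v^TA^{1/2}y_*$ has standard deviation $1$, and $v^TA^{1/2}(y-y_*)$ has standard deviation at most $\epsilon$. The standard deviation of $v^TA^{1/2}y$ is therefore within $\epsilon$ of $1$. $\square$

### 5.2. The optimal exponent

With Faber polynomials, Algorithm 1 achieves the best possible order.

**Theorem 6.** *Fix $m\ge3$ and $0<\omega<2$, and define $\eta$ by (5). There is $\kappa_0=\kappa_0(m,\omega)$ such that the following hold for all $\kappa\ge\kappa_0$ and $k\ge1$.*

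*(a) There is a polynomial $p$ of degree at most $k$, admissible in Algorithm 1, such that for every $A\in\mathcal C_\kappa$ both $\|p(G)\|_A$ and the covariance error are at most $C\exp(-ck\kappa^{-\eta})$.*

*(b) There are a matrix $A\in\mathcal C_\kappa$, with $D=I$ and $m$ non-zero entries per row, and a real vector $e\neq0$, both depending on $k$, such that*
$$\|p(G)e\|_A\ge c\exp(-Ck\kappa^{-\eta})\,\|e\|_A$$
*for every real polynomial $p$ of degree at most $k$ with $p(1)=1$. For the same matrix, every polynomial sampler of degree $k$ started from a fixed state has covariance error at least $c\exp(-Ck\kappa^{-\eta})$.*

**Proof.** Appendix A.3. $\square$

In (b), the coefficients may be chosen with full knowledge of $A$ and $e$. The first bound therefore also covers adaptive solvers, such as GMRES preconditioned by a forward sweep. The second shows that knowing the mean does not remove the obstruction for samplers. Solving for $k$ gives the following.

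**Corollary 7.** *For fixed $m\ge3$, large $\kappa$ and $0<\varepsilon\le\varepsilon_0(m,\omega)$, the least degree of a polynomial sampler with covariance error at most $\varepsilon$ throughout $\mathcal C_\kappa$ lies between $c\kappa^\eta\log(1/\varepsilon)$ and $C\kappa^\eta\log(1/\varepsilon)$. The same holds for a polynomial solver that reduces the error in $\|\cdot\|_A$ by the factor $\varepsilon$. For the ordinary Gibbs and Gauss–Seidel sweeps, $\eta=m/(m+2)$.*

## 6. Worked Examples

### 6.1. A $10\times10$ lattice

The first example of Fox and Parker (2017) has $A=10^{-4}I+\mathcal L$, where $\mathcal L$ is the graph Laplacian of the $10\times10$ grid. Take the Gauss–Seidel splitting in the natural order. This ordering is consistent, so the eigenvalues of $G$ are real and nonnegative (Young, 1971). The reported value $\varrho(G)=0.999944$ gives $\lambda\approx5.6\times10^{-5}$ for the smallest eigenvalue of $M^{-1}A$. The scaled Chebyshev polynomial for $[\lambda,1]$ has modulus below $1/2$ on that interval by degree $90$.

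To bound $s$, note that $2s=\|G-G'\|_A$, where $G'=I-M^{-T}A$ is the backward sweep. Let $e_1$ be the indicator of the first corner site, so that $Ge_1=0$. To within $10^{-4}$, the vector $G'e_1$ equals $1/3$ at that corner and its two neighbours, and it vanishes elsewhere. Thus $\|G'e_1\|_A^2\approx4/9$ and $\|e_1\|_A^2\approx2$, which gives $s>0.23$.

By Theorem 3, any version of (11) that preserves the target at each step needs more than $1200$ forward sweeps to halve the slowest mode. The solver needs at most $90$. A real spectrum is therefore not enough to transfer Chebyshev acceleration to the iteration (11).

### 6.2. Multicolour sweeps

A single-site sweep through $m$ colour classes is a forward sweep over $m$ blocks. For $m=3,4,8$, the optimal worst-case exponents are $3/5$, $2/3$ and $4/5$.

The exponent (5) increases with $\omega$, from $1/2$ as $\omega\to0$ to $1$ as $\omega\to2$. For example, $m=3$ and $\omega=3/2$ give $\theta=\pi/3$ and $\eta=3/4$. A fixed amount of over-relaxation thus makes the best accelerated method slower in the worst case.

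## 7. Discussion

For a symmetric splitting, one algorithm both preserves the target and converges at the square-root rate. For forward sweeps over three or more blocks, no polynomial sampler attains that rate in the worst case, and exactness costs the whole of the remaining improvement in the exponent. Solvers and samplers still share an optimal exponent, provided the sampler is only required to approach the target.

The lower bounds concern methods built from one fixed sweep and scalar combinations. They do not apply to methods that change the order of the blocks or use products with $A$ separately. In practice they support paying for the backward sweep whenever it is available.

We have counted sweeps in exact arithmetic. Algorithm 1 also needs a stationary Gaussian sequence of length $k$ for each coordinate, and its coefficients $p_j$ can be large. We have not studied its numerical stability or the dependence of the constants on $m$.

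## Appendix A

### A.1. The second-order iteration (Proof of Theorem 3)

Let $X=A^{1/2}M^{-1}A^{1/2}=H+S$, with $H$ symmetric and $S$ skew, so that $\|S\|_2=s$. By (1), $I-X$ is a contraction, and hence $X^TX\preceq2H$. It follows that
$$H\succ0,\qquad \|H\|_2\le2,\qquad s^2\le2\|H\|_2 .$$

*Covariance of successive iterates.* Put $w_j=A^{1/2}(y^{(j)}-\mathrm Ey^{(j)})$, $\beta_j=\alpha_j-1$ and $h_j=\alpha_j\tau_j$. Then $\beta_0=0$ and
$$w_{j+1}=\big((1+\beta_j)I-h_jX\big)w_j-\beta_jw_{j-1}+n_j, \tag{13}$$
where $n_j$ is centred and independent of $w_0,\dots,w_j$. Since $\operatorname{Var}(w_j)=I$, the matrices $K_j=\mathrm E(w_jw_{j-1}^T)$ satisfy
$$K_{j+1}=(1+\beta_j)I-h_jX-\beta_jK_j^T .$$
By induction, $K_j=I-a_jH-b_jS$ for $1\le j\le k$, where $a_0=b_0=0$ and
$$a_{j+1}=h_j-\beta_ja_j,\qquad b_{j+1}=h_j+\beta_jb_j .$$

Each $K_j$ is a contraction, by Cauchy–Schwarz. So are its symmetric and skew parts, and $(I-K_j)^T(I-K_j)\preceq2a_jH$. Therefore
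$$|b_j|s\le1,\qquad 0\le a_j\|H\|_2\le2,\qquad b_j^2s^2\le2a_j\|H\|_2 . \tag{14}$$
In particular, both $a_j^2$ and $b_j^2$ are at most $4a_j/s^2$.

*Products of the $\beta_j$.* Choose a unit vector $v$ with $v^*X=\lambda v^*$, and let $Y_j=v^*w_j$. Then $\operatorname{Re}\lambda>0$, $\mathrm E|Y_j|^2=1$, and
$$\mathrm E(Y_j\bar Y_{j-1})=1-a_j\operatorname{Re}\lambda-ib_j\operatorname{Im}\lambda .$$
Put $r_j=1-|\mathrm E(Y_j\bar Y_{j-1})|^2$. The bounds on $a_j^2$ and $b_j^2$, with the hypothesis on $\lambda$, give
$$a_j\operatorname{Re}\lambda\le r_j\le2a_j\operatorname{Re}\lambda .$$
The mean-square distances of $Y_{j-1}$ and $Y_{j+1}$ from the complex span of $Y_j$ are $r_j$ and $r_{j+1}$. Hence (13) implies $r_{j+1}\ge\beta_j^2r_j$.

For $1\le l<j\le k$, put $\pi_{lj}=\beta_l\cdots\beta_{j-1}$. We obtain $\pi_{lj}^2a_l\le2a_j$, and then by (14)
$$\pi_{lj}^2b_l^2s^2\le4a_j\|H\|_2\le8 . \tag{15}$$

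*The error polynomial.* Write $P_j=P_j(\lambda)$. By (13), $P_j=\mathrm E(Y_j\bar Y_0)$, so $|P_j|\le1$. The increments $d_j=P_j-P_{j-1}$ satisfy $d_{j+1}=\beta_jd_j-h_j\lambda P_j$. Consequently $e_j=d_j+\lambda b_jP_{j-1}$ satisfies
$$e_1=0,\qquad e_{j+1}=\beta_j(e_j+\lambda b_jd_j).$$
Solving this recurrence gives
$$d_j=-\lambda b_jP_{j-1}+\lambda\sum_{1\le l<j}\pi_{lj}b_ld_l .$$
By (14) and (15), $|d_j|\le(|\lambda|/s)\big(1+3\sum_{l<j}|d_l|\big)$. Induction yields
$$1+3\sum_{j=1}^k|d_j|\le(1+3|\lambda|/s)^k,$$
which proves the bound. The last assertion follows from $(e^{0.9}-1)/3<1/2$. $\square$

### A.2. Exact samplers (Proof of Theorem 4)

Throughout, $z=\zeta^m$ and $u=1-(1+\gamma/m)(1-z)$. Since $z$ is a convex combination of $1$ and $u$,
$$1-|z|\ge\frac{m}{m+\gamma}(1-|u|). \tag{16}$$
Thus $\Omega=\{\zeta:|u|<1\}$ lies in the open unit disc.

*An open set of roots.* Fix $t\in(1/\kappa,1)$, so that $I/\kappa\prec A_t\prec mI$. The polynomial $\chi$ of $A_t$ is not $\zeta^m$, so it has a root $\zeta_0\ne0$. By (7), $\zeta_0\in\Omega$.

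Adding a small complex number $\sigma$ to $a_1$, and $\bar\sigma$ to $a_{m-1}$, keeps the circulant in $\mathcal C_\kappa$. It adds $\omega(\sigma\zeta+\bar\sigma\zeta^{m-1})$ to $\chi(\zeta)$. Since $m\ge3$ and $0<|\zeta_0|<1$, we have $|\zeta_0|\ne|\zeta_0|^{m-1}$. This real-linear function of $\sigma$ therefore has a uniformly bounded inverse for $\zeta$ near $\zeta_0$. Hence every $\zeta$ in some open disc $U\subset\Omega$ is a root for some circulant in $\mathcal C_\kappa$.

Apply the eigenvectors of Lemma 2 to (12). On $U$ this gives
$$\|f(\zeta)\|^2+(1-|\zeta|^2)\|h(\zeta)\|^2+(1-|u|^2)\|g(\zeta)\|^2=1, \tag{17}$$
where $f,h,g$ are the following sequences of polynomials in $\zeta$:

- $f$ consists of $p_*(z)$ and of $(1-z)q_j(z)$ for $V_j=A$;
- $h$ consists of $h_j=\gamma^{-1/2}\zeta^{m-l}q_j(z)$ for $V_j=D_l$, $1\le l\le m$;
- $g$ consists of $m(\gamma(m+\gamma))^{-1/2}q_j(z)$ for $V_j=mD-A$.

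*Continuation.* By (17), these sequences are locally bounded in $\ell^2$ on $U$, so they are holomorphic $\ell^2$-valued functions there. A function that is holomorphic in $\zeta$, antiholomorphic in $\zeta'$, and zero for $\zeta=\zeta'$ vanishes identically. With primes denoting values at $\zeta'\in U$, we obtain
$$1+\zeta\bar\zeta'\langle h,h'\rangle+u\bar u'\langle g,g'\rangle=\langle f,f'\rangle+\langle h,h'\rangle+\langle g,g'\rangle . \tag{18}$$
The assignment $(1,\zeta h,ug)\mapsto(f,h,g)$ therefore extends to an isometry on the closed span of these vectors. Extend it by zero on the orthogonal complement, obtaining a contraction $T$.

For $\zeta\in\Omega$ we have $\max(|\zeta|,|u|)<1$. The equation
$$(\tilde f,\tilde h,\tilde g)=T(1,\zeta\tilde h,u\tilde g)$$
then has a unique solution, given by a Neumann series and holomorphic in $\zeta$. Its coordinates agree with the polynomials $f,h,g$ on $U$, and hence on the component $\Omega_0$ of $\Omega$ containing $U$. So $f,h,g$ are holomorphic $\ell^2$-valued functions on $\Omega_0$, and (17) and (18) hold there by continuation.

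*Part (a).* Now $g$ is absent, so the same argument applies with the whole unit disc in place of $\Omega$. By (18),
$$\frac1{1-\zeta\bar\zeta'}-\sum_{j\in J}h_j\bar h_j'=\frac{\langle f,f'\rangle}{1-\zeta\bar\zeta'}+\sum_{j\in J_*\setminus J}h_j\bar h_j' .$$
The Taylor coefficients of the right side form a Gram matrix, which is positive semidefinite. Take its principal submatrix on the exponents $m-l+mn$, $0\le n<k$. Writing $\hat q_j\in\mathbb R^k$ for the coefficient vector of $q_j$, we find
$$\sum_{j\in J:\,V_j=D_l}\hat q_j\hat q_j^T\preceq\gamma I_k .$$
The difference of the two sides is a sum of matrices of the form $\hat q\hat q^T$. For any real matrix $G$ and any $B\succeq0$, it follows that
$$\sum_{j\in J:\,V_j=D_l}q_j(G)Bq_j(G)^T\preceq\gamma\sum_{n<k}G^nB(G^n)^T .$$
Take $B=M^{-1}D_lM^{-T}$, sum over $l$, and use (1). This proves (a).

*Part (b).* The map $\zeta\mapsto u$ from $\Omega_0$ to the open unit disc is proper and holomorphic, and hence onto. We can therefore use (17) at every $u$ with $|u|<1$. Define
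$$Q(u)=\sum_{j\in J:\,V_j\ne A}|zq_j(z)|^2,\qquad F(u)=\big((1-z)q_j(z)\big)_{j\in J:\,V_j=A}.$$
We have $|\zeta|^{2(m-l)}\ge|z|^2$ and $1-|\zeta|^2\ge(1-|z|^2)/m$. Thus (16) and (17) give
$$Q(u)\le\frac C{1-|u|},\qquad\|F(u)\|\le1 .$$

The function $Q$ is the squared norm of a vector polynomial in $u$ of degree at most $k$. It is at most $Ck$ on $|u|=k/(k+1)$. Applying the maximum principle to that polynomial divided by $u^k$, outside this circle, gives $Q\le Ck(1+1/k)^{2k}\le Ck$ on $|u|=1$, and hence on $|u|\le1$.

Also $F(1)=0$, and Bernstein's inequality gives $\|F'\|\le k$ on the closed disc. So $\|F(u)\|^2\le\|F(u)\|\le k|1-u|$.

Now let $A$ be any SPD matrix with $m$ blocks, and let $\ell$ be a normalized left eigenvector with $|z|\ge1/2$. By (7), $|u|\le1$. Each $V_j$ other than $A$ satisfies $V_j\preceq mD$. Hence (4) and (7) give
$$\ell\Sigma\ell^*\le\frac m\gamma(1-|z|^2)\frac{Q(u)}{|z|^2}+\|F(u)\|^2\le Ck|1-z| .$$
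Finally, $|1-z|\le C(1-|z|)$ by Lemma 1 and (6), whose constants do not depend on $\kappa$. $\square$

### A.3. The optimal exponent (Proof of Theorem 6)

Let $E$ be a Jordan arc or a closed Jordan domain. Let $\varphi$ map its complement conformally onto the exterior of the unit disc, with $\varphi(\infty)=\infty$ and $\varphi'(\infty)>0$. The Green function is $g_E=\log|\varphi|$, extended by zero on $E$. We use four classical facts.

**(F1)** A polynomial $f$ of degree at most $k$ satisfies $|f(z)|\le e^{kg_E(z)}\max_E|f|$ (Ransford, 1995, Theorem 5.5.7).

**(F2)** Suppose the complement of $E$ has a corner of opening $\psi>0$ at $z_0$, formed by two arcs with Hölder continuous tangents. As $z\to z_0$ in that corner, $g_E(z)=O(|z-z_0|^{\pi/\psi})$. In any strictly interior angle, $g_E(z)$ is also bounded below by a positive multiple of $|z-z_0|^{\pi/\psi}$. Both follow from the asymptotics of the conformal map at a Dini-smooth corner (Pommerenke, 1992, Theorem 3.9).

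**(F3)** If $E$ is a Jordan domain whose boundary has total rotation $\mathcal V$, then the Faber polynomial $F_k$, the polynomial part of $\varphi^k$, satisfies $\max_E|F_k|\le\mathcal V/\pi$ (Ellacott, 1983).

**(F4)** There is an absolute constant $h\in(0,1)$ with the following property. If $f$ is holomorphic with $|f|\le B$ on $|t|\le2\delta$, and $|f|\le\epsilon\le B$ on $[\delta,2\delta]$, then $|f|\le\epsilon^hB^{1-h}$ on $[0,\delta]$. This is the two-constants theorem for a slit disc (Ransford, 1995, Theorem 4.3.7).

Facts (F1) and (F4) extend to vector-valued functions by taking inner products with unit vectors. Put $\delta=1/\kappa$.

**Upper bound.** Let $E_\infty$ be the closure of the union of the sets $E_\kappa$. It is a closed Jordan domain that meets the unit circle only at $1$. With $v=(\operatorname{Re}w)^{-1/2}$, its two sides ending at $1$ are
$$1-z=\frac{2v^2}{1+v^2\pm i\big(\tan\theta+2v\sqrt{m/\gamma}\big)},\qquad0\le v\le\sqrt{m/\gamma}.$$
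The derivative in $v$ is $v$ times a non-vanishing analytic function. These arcs therefore have finite total rotation, and their tangents are Hölder continuous in arc length with exponent $1/2$.

The exterior corner at $1$ has opening $2(\pi-\theta)=\pi/\eta$. Since $\theta<\pi/2$, points with $|z|\ge1$ approach it within a strictly interior angle. By (F2) and compactness,
$$g_{E_\infty}(z)\ge c|z-1|^\eta\qquad(1\le|z|\le2).$$
By (6), $E_\kappa$ lies in $|z|\le1-2c_0\delta$ for some $c_0=c_0(m,\omega)>0$. Harnack's inequality and $E_\kappa\subset E_\infty$ now give, for $|z|=1$,
$$g_{E_\kappa}(z)\ge\tfrac13g_{E_\kappa}\big((1+c_0\delta)z\big)\ge\tfrac13g_{E_\infty}\big((1+c_0\delta)z\big)\ge c\delta^\eta .$$

The boundary of $E_\kappa$ consists of parts of the two arcs above and two circular arcs. Its total rotation is thus bounded independently of $\kappa$. By (F3), its Faber polynomial satisfies $|F_k|\le C$ on $E_\kappa$, and $F_k$ is real by symmetry. The maximum principle gives $|F_k-\varphi^k|\le C+1$ outside $E_\kappa$. Hence
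$$\min_{|z|=1}|F_k(z)|\ge e^{ck\delta^\eta}-C-1 .$$

If $k\delta^\eta$ exceeds a suitable constant, take $p=F_k/F_k(1)$. By Lemma 1, the quantity $\epsilon$ in Theorem 5 is at most $Ce^{-ck\delta^\eta}$. Also $\|p(G)\|_A\le\epsilon$, because $p(1)=1$. For smaller $k$, take $p(z)=z^k$, for which both errors are at most $1$, and enlarge $C$. This proves (a).

**Lower bound.** Choose $t_0\in(0,1)$, depending only on $m$ and $\omega$, so small that the following hold.

- The functions $\zeta(t)$ and $z(t)$ in (10) are holomorphic on a neighbourhood of $|t|\le t_0$, and $z$ is injective there.
- For $0<t\le t_0$, we have $\operatorname{Im}z(t)<0$.
- For $0<t\le t_0$, each weight in (9) is at least $ct^n$, where $n=2$ if $V_j=A$ and $n=1$ otherwise.

The last condition can be met because (10) gives
$$1-|z(t)|^2=\frac{4\gamma t}{\gamma^2+\cot^2(\pi/m)}+O(t^2),$$
so each weight vanishes at $t=0$ to order exactly $n$. We assume $2\delta\le t_0$.

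**Lemma 8.** *Let $f$ be a vector of real polynomials of degree at most $k$. Then*
$$\max_{t\in\mathbb C,\ |t|\le2\delta}\|f(z(t))\|\le e^{Ck\delta^\eta}\max_{\delta\le t\le t_0}\|f(z(t))\| .$$

**Proof.** Let $\Lambda$ be the union of $z([0,t_0])$ and its complex conjugate. This is a Jordan arc whose complement has two corners at $1$, with openings $2\theta$ and $2(\pi-\theta)$. By (F2), $g_\Lambda(z)\le C|z-1|^\eta$ near $1$.

Let $B_0$ and $B_1$ be the maxima of $\|f(z(t))\|$ on $[0,t_0]$ and $[\delta,t_0]$. The coefficients are real, so $B_0=\max_\Lambda\|f\|$. By (F1), the left side of the lemma is at most $e^{Ck\delta^\eta}B_0$.

If $B_0=B_1$, we are done. Otherwise $B_0$ is attained in $[0,\delta]$, and (F4) gives $B_0\le B_1^h(e^{Ck\delta^\eta}B_0)^{1-h}$. Hence $B_0\le e^{Ck\delta^\eta/h}B_1$. $\square$

Taking $f=p$ and using $p(z(0))=1$, we obtain
$$\max_{\delta\le t\le t_0}|p(z(t))|\ge e^{-Ck\delta^\eta}. \tag{19}$$

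For the covariance, let $\Psi(t)=\Phi(\zeta(t))$, with $\Phi$ as in (9), and put $\epsilon=\max_{[\delta,t_0]}|\Psi-1|$. We claim that
$$\epsilon\ge ce^{-Ck\delta^\eta}. \tag{20}$$
We may assume $\epsilon\le1$. Group the $q_j$ into $m+2$ vectors according to their noise covariance. All terms of (9) are nonnegative for real $t\in[\delta,t_0]$. A group $f$ whose weight has order $n$ therefore satisfies $\|f(z(t))\|^2\le C\delta^{-n}$ on that interval. By Lemma 8,
$$\|f(z(t))\|^2\le C\delta^{-n}e^{Ck\delta^\eta}\qquad(|t|\le2\delta).$$

Extend $\Psi$ holomorphically by replacing $\bar\zeta$ in (9) with $\overline{\zeta(\bar t)}$. The extended weight of each group is $O(|t|^n)$. Cauchy–Schwarz then gives $|\Psi|\le Ce^{Ck\delta^\eta}$ on $|t|\le2\delta$, and $\Psi(0)=0$. Applying (F4) to $\Psi-1$ at $t=0$ yields
$$1\le\epsilon^h\big(Ce^{Ck\delta^\eta}\big)^{1-h},$$
which proves (20).

It remains to realize these bounds with one matrix. For fixed $k$, all the functions $p(z(t))$ and $\Psi(t)-1$ lie in one finite-dimensional space of continuous functions on $[\delta,t_0]$. Its unit ball is equicontinuous. There is therefore a finite set $\mathcal T\subset[\delta,t_0]$ on which every function in the space attains at least half its maximum modulus.

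Let
$$A=\bigoplus_{t\in\mathcal T}A_t ,$$
and let block $l$ consist of the $l$th coordinate of every summand. Then $A\in\mathcal C_\kappa$, $D=I$, and each row has $m$ non-zero entries. The matrices $G$ and $\Sigma$ split over the summands. By (9), the covariance error is at least $\max_{\mathcal T}|\Psi-1|\ge\epsilon/2$, so (20) gives the claimed bound.

Finally, the functions $p\mapsto|p(z(t))|^2$, $t\in\mathcal T$, are convex on the affine space of real polynomials with $\deg p\le k$ and $p(1)=1$. By (19) and the separating hyperplane theorem, there are weights $\pi_t\ge0$ with sum $1$ such that
$$\sum_{t\in\mathcal T}\pi_t|p(z(t))|^2\ge\tfrac14e^{-2Ck\delta^\eta}\qquad\text{for every such }p .$$
Let $\ell_t$ be the normalized left eigenvector for $A_t$. Its real part or its imaginary part has dual norm at least $2^{-1/2}$. So there is a real vector $e_t$ with $\|e_t\|_{A_t}=1$ and $|\ell_te_t|^2\ge1/2$. The vector $e=\bigoplus_t\sqrt{\pi_t}\,e_t$ has $\|e\|_A=1$, and
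$$\|p(G)e\|_A^2\ge\sum_{t\in\mathcal T}\pi_t|p(z(t))|^2|\ell_te_t|^2\ge\tfrac18e^{-2Ck\delta^\eta}.$$
This proves (b). $\square$
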